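# Prediction and Regularity in Stochastic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

The choices of a rational population are regular: enlarging a menu never raises the probability of an alternative already on it. We ask whether forecasts of such a population can be required to be regular too. We construct a preference class of VC dimension two whose random preference model is predictable at a rate independent of menu size. Yet no method with regular forecasts improves on uniform guessing in the worst case, at any sample size. The trade-off is exact: if enlarging a menu may multiply a forecast probability by at most $\Lambda$, the minimax root mean squared error converges to $1/\Lambda$. No such example has VC dimension one. For one unknown preference from a class of VC dimension $d\ge2$ and menus of size at most $m$, requiring a random utility forecast changes the worst-case squared error from order $d/n$ to order $d\log m/n$.

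**Keywords:** Statistical Learning; VC dimension; Stochastic Choice; Regularity

**Mathematics Subject Classification:** 62G05; 68Q32; 91B06

## 1 Introduction

A random preference model explains market shares by a distribution over preferences. Its most basic implication is *regularity*: adding products to a menu cannot increase the share of a product that was already there (Block and Marschak [1960]). Logit, probit and mixed logit are regular, as is additive perturbed utility (Fudenberg et al. [2015]). Violations, such as the attraction effect of Huber et al. [1982], are read as evidence against preference maximisation.

The paper *Prediction and Stochastic Choice* (henceforth PSC) shows that a random preference model is predictable when its preference class has finite VC dimension. Its estimator fits a distribution over preferences, so its forecasts are regular. Its error bound grows with the number of alternatives on a menu. An analyst who faces very large menus might therefore try another estimator. If she knows that her consumers are rational, it seems harmless to consider only estimators with regular forecasts, since the true choice probabilities are regular. We ask whether this restriction is in fact harmless.

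It can destroy predictability altogether. We study a one-parameter class of lexicographic preferences, of VC dimension two. Under arbitrary heterogeneity and on menus of arbitrary size, its choice probabilities can be predicted with squared error $O(\sqrt{\log n/n})$. However, every method with regular forecasts has worst-case squared error at least $1$, an error that the analyst can guarantee by ignoring the data. This remains true when all consumers share the same preference.

Our main result (Proposition 4.1) determines how much regularity must be given up. If enlarging a menu may multiply a forecast probability by at most $\Lambda$, the best achievable root mean squared error tends to exactly $1/\Lambda$. A consistent method must therefore violate regularity by unbounded factors.

Two further results delimit the phenomenon. For a single unknown preference and menus of size at most $m$, the worst-case cost of forecasting with a random utility model is a factor of order $\log m$ (Proposition 4.2). In VC dimension one, random utility forecasts predict any population at a rate independent of menu size (Proposition 4.3).

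**Related Literature** The learnability of deterministic rational choice is studied by Kalai [2003] and Basu and Echenique [2020]. The closest results to ours concern *proper* learning, in which the output must belong to the hypothesis class. Daniely and Shalev-Shwartz [2014] show that proper learners can fail in learnable multiclass problems, and Montasser et al. [2019] show the same for adversarially robust learning. Asilis et al. [2025] extend the multiclass failure to finite aggregations of proper learners. These restrictions all tie the output to the class being learned. Regularity makes no reference to that class. It admits every mixture of every linear order, and many other forecasts. Dong et al. [2026] study the error that a scalar reward incurs when pooled preferences are cyclic. Here the truth satisfies the restriction, so there is no approximation error.

Pattanaik and Peleg [1986] show that regularity, Pareto efficiency and independence of irrelevant alternatives essentially force a voting rule to be a random dictatorship. We assume neither of the last two axioms. The averaging in Lemma 4.1 is in the spirit of the lower bounds of Immorlica et al. [2008] for cross-monotonic cost sharing.

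Our method for a single preference uses bagging (Breiman [1996]). Montasser [2026] showed that bagging learns VC classes robustly with sample complexity linear in the dimension; see also Hanneke and Shaeiri [2026]. Lemma 3.1 adapts that idea to menus, and we regard it as a tool rather than a contribution. Its second part resembles the second-moment bound of Aden-Ali et al. [2024], and our proof uses an entropy count in the style of Steinke and Zakynthinou [2020]. Enumerating labellings of a sample and then minimising empirical risk follows Hopkins et al. [2022]. The additional difficulty here is that the number of labels is unbounded and each consumer is observed only once.

Section 2 sets up the problem, and Section 3 constructs the prediction methods. Section 4 contains the main results. Two technical proofs are in the appendix.

## 2 Model

Let $A$ be a countable set of alternatives and $X$ the set of its nonempty finite subsets, called menus. A stochastic choice function $\sigma$ assigns to each menu $x$ a probability vector $\sigma(x)=(\sigma_a(x))_{a\in x}$. For $B\subseteq x$, write $\sigma_B(x)=\sum_{b\in B}\sigma_b(x)$. The uniform function is $u_a(x)=1/|x|$, and $e_a$ is the point mass on $a$.

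A preference is a strict linear order $\succ$ on $A$. Its best element in $x$ is $c_\succ(x)$, and $\sigma^\succ(x)=e_{c_\succ(x)}$. A class $\mathcal P$ of preferences carries the $\sigma$-algebra generated by the comparisons $a\succ b$. Its random preference model is
$$\Sigma_{\mathcal P}=\Big\{\int\sigma^\succ\,d\mu(\succ)\;:\;\mu\in\Delta(\mathcal P)\Big\}.$$

The VC dimension of $\mathcal P$ is the largest number of comparisons on which $\mathcal P$ realises every pattern of truth values. If it is at most $d$, where $d\ge1$, Sauer's lemma bounds the number of patterns on $s$ comparisons by $(s+1)^d$, and by $(es/d)^d$ when $s\ge d$.

Throughout, $C$ and $c$ are positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.1 Data Generating Process

Menus $x_1,\dots,x_n$ are drawn from an unknown distribution $\pi$ on $X$. Preferences $\succ_1,\dots,\succ_n$ are drawn from an unknown $\mu\in\Delta(\mathcal P)$. All draws are independent. The analyst sees the pairs $(x_i,a_i)$, where $a_i=c_{\succ_i}(x_i)$, and wants to estimate $\sigma_0=\int\sigma^\succ d\mu$. The population is *homogeneous* if $\mu$ is a point mass.

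### 2.2 Prediction

A prediction method maps each data set to a stochastic choice function $\hat\sigma$, its *forecast*. We measure error by the divergence of the quadratic scoring rule,
$$\|\hat\sigma-\sigma_0\|_\pi^2=\int\|\hat\sigma(x)-\sigma_0(x)\|_2^2\,d\pi(x).$$
This is at most $2$. The uniform forecast has error at most $1$, because
$$\|u(x)-\sigma_0(x)\|_2^2=\|\sigma_0(x)\|_2^2-1/|x|.\tag{2.1}$$

**Definition 2.1.** Let $1\le\Lambda<\infty$. A stochastic choice function is *$\Lambda$-regular* if
$$\sigma_a(y)\le\Lambda\,\sigma_a(x)\qquad\text{whenever }a\in x\subseteq y.$$
The set of such functions is $\mathcal F_\Lambda$. We write $\mathcal F_\infty$ for the set of all stochastic choice functions, and $\mathcal F_{ru}$ for the random utility models, that is, the mixtures of arbitrary preferences on $A$.

Regularity is the case $\Lambda=1$. All these sets are convex, $u\in\mathcal F_{ru}$, and
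$$\Sigma_{\mathcal P}\subseteq\mathcal F_{ru}\subseteq\mathcal F_1\subseteq\mathcal F_\Lambda\subseteq\mathcal F_\infty.$$

For a set $\mathcal F$ of permitted forecasts, define
$$R_n(\mathcal P,\mathcal F)=\inf_{\hat\sigma}\ \sup_{\pi,\mu}\ E\|\hat\sigma-\sigma_0\|_\pi^2,$$
where the infimum is over methods with values in $\mathcal F$. Since the error is bounded, $R_n(\mathcal P,\mathcal F)\to0$ exactly when some such method is uniformly consistent in the sense of PSC.

We write $R^0_{n,m}(\mathcal P,\mathcal F)$ for the same quantity when the population is homogeneous and $\pi$ is supported on menus of size at most $m$. Clearly $R^0_{n,m}\le R_n$.

## 3 Consistent prediction methods

### 3.1 Homogeneous Populations

Call a finite set $D$ of observations *consistent* if some member of $\mathcal P$ makes all the choices in $D$. For each such $D$, fix one such preference $\succ_D$. Given consistent data, let $S$ be a uniformly random subset of $\{1,\dots,n\}$, put $D(S)=\{(x_i,a_i):i\in S\}$, and let $\nu$ be the distribution of $\succ_{D(S)}$.

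Fix $\eta\in(0,1/2]$. For distinct alternatives, write
$$a\rhd b\quad\text{if}\quad\nu(b\succ a)<\eta.$$
This relation is asymmetric. We call $a$ the *winner* of a menu $x$ if $a\in x$ and $a\rhd b$ for every other $b\in x$. The *supermajority forecast* is the point mass on the winner when there is one, and is uniform otherwise. The *averaged forecast* is $\int\sigma^\succ d\nu$. On inconsistent data both methods return $u$.

**Lemma 3.1.** *Suppose $\mathcal P$ has VC dimension at most $d$, where $d\ge 1$, and the population is homogeneous.*

1. *The probability that the choice from a fresh menu is not its winner is at most $Cd\log(1/\eta)/(\eta n)$. The expected error of the supermajority forecast is at most twice this probability.*
2. *If menus have size at most $m$, where $m\ge2$, the averaged forecast has expected error at most $Cd\log m/n$.*

*Proof.* See the appendix. ∎

The supermajority forecast need not be regular. An alternative can get probability zero on a menu with a winner, and positive probability on a larger menu without one. Shrinking towards $u$ limits the violation.

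**Lemma 3.2.** *Let $\sigma$ be a convex combination of $u$ and supermajority forecasts, and let $1\le\Lambda<\infty$. Then $(1-1/\Lambda)\sigma+u/\Lambda$ is $\Lambda$-regular.*

*Proof.* By convexity, it suffices to treat a single supermajority forecast $\sigma$. Let $g=(1-1/\Lambda)\sigma+u/\Lambda$ and $a\in x\subseteq y$. If $a$ is the winner of $y$, it is also the winner of $x$, so $g_a(y)\le g_a(x)$. Otherwise, $g_a(y)\le1/|y|\le1/|x|\le\Lambda g_a(x)$. ∎

### 3.2 Heterogeneous Populations

Under heterogeneity, different observations come from different preferences, so Lemma 3.1 does not apply directly. For the following classes we can nevertheless reduce the problem to the homogeneous one.

**Definition 3.1.** A class $\mathcal P$ is *circular* if, for every finite set of alternatives, the rankings that $\mathcal P$ induces on that set can be placed around a circle so that those satisfying any given comparison are consecutive.

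Three arcs cut a circle into at most six pieces, so a circular class has VC dimension at most two.

The next lemma shows that, among any $N$ choices made by one consumer, there is one that leaves only polynomially many possibilities for all the others. The bound does not involve the sizes of the menus.

**Lemma 3.3.** *Let $\mathcal P$ be circular and fix menus $x_1,\dots,x_N$. Write $v(\succ)=(c_\succ(x_j))_{j\le N}$. There are sets*
$$L(i,a)\subseteq\{v(\succ):\ \succ\,\in\mathcal P\},\qquad i\le N,\ a\in x_i,$$
*each of size at most $CN^8$, and a measurable map $\kappa:\mathcal P\to\{1,\dots,N\}$, such that*
$$v(\succ)\in L(i,c_\succ(x_i))\qquad\text{whenever }\kappa(\succ)=i.$$

*Proof.* For $i\ne j$, form a simple bipartite graph on the vertices $(i,a)$, $a\in x_i$, and $(j,b)$, $b\in x_j$. Join $(i,a)$ to $(j,b)$ if some preference in $\mathcal P$ chooses $a$ from $x_i$ and $b$ from $x_j$.

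This graph is planar. Place the rankings induced on $x_i\cup x_j$ on a circle as in Definition 3.1, and keep one witnessing ranking for each edge. For distinct $a,a'\in x_i$, the witnesses that choose $a$ and those that choose $a'$ lie in complementary arcs. Their convex hulls are therefore disjoint. We can thus draw disjoint stars in the disc, joining each vertex $(i,a)$ to its witnesses. Do the same for $x_j$ in a second disc. Gluing the discs along the circle gives a drawing of the graph on the sphere.

Every nonempty subgraph of a planar bipartite graph has a vertex of degree at most three. Removing such vertices one at a time orients the graph with all out-degrees at most three. Orient the graph in this way for each pair $\{i,j\}$, and take the union. Each vertex now has out-degree at most $3N$. The set $T(i,a)$ of vertices reachable from $(i,a)$ in at most two steps has size at most $1+3N+9N^2\le13N^2$.

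Let $L(i,a)$ consist of the vectors $v(\succ)$ such that $(j,c_\succ(x_j))\in T(i,a)$ for every $j$. Two preferences that give different vectors in $L(i,a)$ disagree on a comparison between alternatives appearing in $T(i,a)$. There are at most $169N^4$ such comparisons. Sauer's lemma gives $|L(i,a)|\le(169N^4+1)^2$.

Finally, fix $\succ$. The $N$ vertices $(j,c_\succ(x_j))$ span a tournament. In a tournament, a vertex of maximum out-degree reaches all others in at most two steps (Landau [1953]), since a vertex it did not reach would have larger out-degree. Let $\kappa(\succ)$ be the smallest index of such a vertex. This index depends only on $v(\succ)$ and has the required property. ∎

**Proposition 3.1.** *Let $\mathcal P$ be circular. Suppose a method $h$ has expected error at most $C_0/N$ from $N$ observations, for every $N$, every $\pi$ and every homogeneous population. Then there is a method such that, for all $n\ge2$, $\pi$ and $\mu$,*
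$$E\|\hat\sigma-\sigma_0\|_\pi^2\le C(1+C_0)\sqrt{\frac{\log n}{n}}.$$
*Its forecasts are convex combinations of $u$ and forecasts made by $h$.*

*Proof.* By (2.1) we may assume that $n$ is large. From the first half of the sample, form $G$ disjoint groups of size $N=\lceil\sqrt n\,\rceil$, with $G\asymp\sqrt n$. Apply Lemma 3.3 to the menus of group $g$ to obtain $L_g$ and $\kappa_g$.

For each observation $(x_{gi},a_{gi})$ and each $v\in L_g(i,a_{gi})$, run $h$ on the menus of group $g$ with choices $v$. Let $H$ consist of all the resulting forecasts together with $u$. Then $|H|\le1+CnN^8$. Our forecast $\hat\sigma$ minimises the average of $\|\sigma(x)-e_a\|_2^2$ over the second half of the sample, among all $\sigma$ in the convex hull of $H$.

We first show that this hull comes close to $\sigma_0$. Let $h_{g,\succ}$ be the forecast of $h$ when the menus of group $g$ are answered by $\succ$. Let $\succ_{gi}$ be the unobserved preference of consumer $i$ in group $g$, and let $I_{gi}$ be the indicator of the event $\kappa_g(\succ_{gi})=i$. When $I_{gi}=1$, the forecast $h_{g,\succ_{gi}}$ belongs to $H$. Put
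$$Y=\frac1G\sum_{g,i}I_{gi}\,h_{g,\succ_{gi}},\qquad W=\sum_{g,i}I_{gi}.$$

Condition on the menus. The summands are independent, and for each $g$ the sets $\{\kappa_g=i\}$ partition $\mathcal P$. Hence $W$ has mean $G$ and variance at most $G$, and $Y$ has mean
$$\bar Y=\frac1G\sum_g\int h_{g,\succ}\,d\mu(\succ).$$
Every stochastic choice function has norm at most one, so
$$E\|Y-\bar Y\|_\pi^2\le G^{-2}\sum_{g,i}E\,I_{gi}=1/G.$$
Averaging over the menus, Jensen's inequality and the hypothesis on $h$ give $E\|\bar Y-\sigma_0\|_\pi^2\le C_0/N$.

Let $Y'=GY/W$ if $W>0$, and let $Y'=u$ otherwise. Then $Y'$ lies in the convex hull of $H$, and $Y=(W/G)Y'$. Thus $\|Y'-Y\|_\pi\le|1-W/G|$, and
$$E\|Y'-\sigma_0\|_\pi^2\le3\,(2/G+C_0/N).\tag{3.1}$$

Now condition on the first half of the sample. For probability weights $(w_f)_{f\in H}$,
$$\Big\|\sum_fw_ff(x)-e_a\Big\|_2^2=\sum_{f,f'}w_fw_{f'}\,\langle f(x)-e_a,\ f'(x)-e_a\rangle.$$
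Each of these $|H|^2$ inner products lies in $[-2,2]$. By Hoeffding's inequality and a union bound, the largest difference between empirical and expected loss over the hull has expectation at most $C\sqrt{\log n/n}$. The expected loss of $\sigma$ equals $\|\sigma-\sigma_0\|_\pi^2$ plus a term independent of $\sigma$. Therefore
$$E\|\hat\sigma-\sigma_0\|_\pi^2\le E\|Y'-\sigma_0\|_\pi^2+C\sqrt{\log n/n},$$
and (3.1) completes the proof. ∎

## 4 Stochastic Choice Models

### 4.1 Waiting-Time Preferences

Think of an alternative as a timetable $a=(a_1,a_2,\dots)$, where $a_s$ is the time of day at which service $s$ is offered. Formally, let $A$ be the set of finitely supported sequences in $\mathbb Q/\mathbb Z$.

A consumer who becomes free at time $\theta\in\mathbb R/\mathbb Z$ waits $(a_s-\theta)\bmod1\in[0,1)$ for service $s$. She prefers the shorter wait for service 1, breaks ties by the wait for service 2, and so on. Call this preference $\succ_\theta$, and let $\mathcal P_*=\{\succ_\theta:\theta\in\mathbb R/\mathbb Z\}$. If $a$ and $b$ first differ in coordinate $s$, then
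$$b\succ_\theta a\iff\theta\in(a_s,b_s],\tag{4.1}$$
where $(a_s,b_s]$ is the arc running forward from $a_s$ to $b_s$. Thus $\mathcal P_*$ is circular. Two crossing arcs give a shattered pair of comparisons, so its VC dimension is exactly two.

Our main result is the following, where $1/\infty=0$.

**Proposition 4.1.** *For every $\Lambda\in[1,\infty]$ and every $n\ge2$,*
$$\frac1\Lambda\ \le\ \sqrt{R_n(\mathcal P_*,\mathcal F_\Lambda)}\ \le\ \frac1\Lambda+C\Big(\frac{\log n}{n}\Big)^{1/4}.$$
*The lower bound holds even if the population is known to be homogeneous. In particular,*
$$R_n(\mathcal P_*,\mathcal F_\infty)\le C\sqrt{\frac{\log n}{n}},\qquad\text{whereas}\qquad R_n(\mathcal P_*,\mathcal F_1)=R_n(\mathcal P_*,\mathcal F_{ru})=1.$$

*Proof of the upper bounds.* By Lemma 3.1, the supermajority method with $\eta=1/3$ satisfies the hypothesis of Proposition 3.1. Let $\hat\sigma$ be the resulting method. This settles the case $\Lambda=\infty$.

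For finite $\Lambda$, use $(1-1/\Lambda)\hat\sigma+u/\Lambda$, which is $\Lambda$-regular by Lemma 3.2. By (2.1), its distance from $\sigma_0$ is at most $\|\hat\sigma-\sigma_0\|_\pi+1/\Lambda$. Minkowski's inequality gives the stated bound. The upper bound of $1$ for $\mathcal F_1$ and $\mathcal F_{ru}$ is given by the forecast $u$. ∎

### 4.2 Non-predictability

For the lower bound we build a family of observations that no regular function fits, although a large random sample from it is usually explained by a single member of $\mathcal P_*$.

Fix integers $K\ge3$ and $t\ge1$. Identify $a\in V=(\mathbb Z/K\mathbb Z)^t$ with the timetable $(a_1/K,\dots,a_t/K,0,\dots)$. The *rivals of $a$ at level $s$* and the menu of $a$ are
$$B_s(a)=\{b\in V:\ b_r=a_r\text{ for }r<s,\ \ b_s=a_s+1\},\qquad x(a)=\{a\}\cup\bigcup_{s\le t}B_s(a).$$
The union is disjoint. The observations we use are "$a$ is chosen from $x(a)$".

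**Lemma 4.1.** *If $\sigma$ is $\Lambda$-regular and $a$ is uniform on $V$, then*
$$E\big[1-\sigma_a(x(a))\big]\ \ge\ \frac1\Lambda\cdot\frac{t}{t+K}.$$

*Proof.* Write $\ell(a)=1-\sigma_a(x(a))=\sum_s\sigma_{B_s(a)}(x(a))$. For $s\le t$, define
$$V_s(a)=\{b\in V:b_r=a_r\text{ for }r<s\},\qquad y_s(a)=V_s(a)\cup\bigcup_{r<s}B_r(a).$$
Both sets depend only on $a_1,\dots,a_{s-1}$, and $x(a)\subseteq y_s(a)$. By $\Lambda$-regularity, the rivals at levels $r<s$ have total probability at most $\Lambda\ell(a)$ in the menu $y_s(a)$. Hence
$$\sigma_{V_s(a)}(y_s(a))\ge1-\Lambda\ell(a).$$

With $a_1,\dots,a_{s-1}$ fixed and $a_s$ varying, the $K$ sets $B_s(a)$ partition $V_s(a)$. A second application of $\Lambda$-regularity gives
$$\Lambda\,E\,\sigma_{B_s(a)}(x(a))\ \ge\ E\,\sigma_{B_s(a)}(y_s(a))\ =\ \frac1K\,E\,\sigma_{V_s(a)}(y_s(a))\ \ge\ \frac{1-\Lambda E\ell}{K}.$$
Summing over $s$ yields $\Lambda E\ell\ge(t/K)(1-\Lambda E\ell)$, which rearranges to the claim. ∎

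**Lemma 4.2.** *Let $a^1,\dots,a^N$ be independent and uniform on $V$, and put $\delta=4^{Nt/K}/K$. With probability at least $1-\delta$, some preference in $\mathcal P_*$ chooses $a^i$ from $x(a^i)$ for every $i$.*

*Proof.* Suppose a residue $j$ appears in none of the $Nt$ coordinates of $a^1,\dots,a^N$. By (4.1), any $\theta\in(j/K,(j+1)/K]$ prefers each $a^i$ to all its rivals.

Let $U$ be the number of unused residues. Then
$$EU=K(1-1/K)^{Nt}\ge K\,4^{-Nt/K}=1/\delta.$$
The events that two given residues are unused are negatively correlated, because $1-2/K\le(1-1/K)^2$. So $\operatorname{Var}U\le EU$, and Chebyshev's inequality gives $P(U=0)\le1/EU\le\delta$. ∎

We state the resulting lower bound in a form that also serves Section 4.3. Take $q$ disjoint copies of $A$. Let $\mathcal P_*^q$ consist of the preferences that rank the copies in a fixed order and use a member of $\mathcal P_*$ within each copy, chosen separately for each. A shattered set contains no comparison across copies and at most two within each copy. Hence $\mathcal P_*^q$ has VC dimension at most $2q$.

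**Lemma 4.3.** *For each $a\in V$, let $x'(a)$ be a menu of size at most $m$ with $a\in x'(a)\subseteq x(a)$. Suppose that, in each copy, every $\sigma\in\mathcal F$ satisfies $E[1-\sigma_a(x'(a))]\ge\beta\ge0$ for uniform $a\in V$. Then for every $N\ge1$ and $p\in(0,1]$, with $\delta$ as in Lemma 4.2,*
$$R^0_{n,m}(\mathcal P_*^q,\mathcal F)\ \ge\ p\Big[\Big(1-\frac{np}{qN}\Big)\beta^2-\delta\Big].$$

*Proof.* We may assume $\delta<1$. Fix a method with values in $\mathcal F$. Independently for each copy $k$, draw a uniform list $a^{k,1},\dots,a^{k,N}$ from that copy of $V$, conditioned on the event in Lemma 4.2. Some preference in $\mathcal P_*^q$ then chooses $a^{k,i}$ from $x'(a^{k,i})$ for all $k$ and $i$. Take it as the truth.

Let $\pi$ draw a fixed singleton menu with probability $1-p$. Otherwise it draws a uniform index $(k,i)$ and presents $x'(a^{k,i})$, so that the observation is $(x'(a^{k,i}),a^{k,i})$. Averaged over the lists, the expected error is at least
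$$\frac{p}{qN}\sum_{k,i}E\Big[\big(1-\hat\sigma_{a^{k,i}}(x'(a^{k,i}))\big)^2\Big].$$

Fix $(k,i)$. The description by indices defines a data set for any lists, whether or not they are consistent. Since the integrand lies in $[0,1]$, removing the conditioning on list $k$ changes this term by at most $\delta$.

After this removal, consider the event that the index $(k,i)$ is never drawn. It has probability at least $1-np/(qN)$. On this event, $a^{k,i}$ is uniform and independent of $\hat\sigma$. The hypothesis and Jensen's inequality then bound the conditional expectation below by $\beta^2$. So the average error is at least the stated bound, and hence so is the worst-case error. ∎

*Proof of the lower bounds in Proposition 4.1.* Let $\Lambda<\infty$. Take $q=p=1$, $x'(a)=x(a)$, and $t=\lambda K$ for a positive integer $\lambda$. Lemmas 4.1 and 4.3 show that the worst-case error over homogeneous populations is at least
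$$\Big(1-\frac nN\Big)\Big(\frac{\lambda}{\Lambda(\lambda+1)}\Big)^2-\frac{4^{N\lambda}}{K}.$$
Let $K\to\infty$, then $N\to\infty$, and then $\lambda\to\infty$. The limit is $1/\Lambda^2$. The bound for $\mathcal F_{ru}$ follows because $\mathcal F_{ru}\subseteq\mathcal F_1$. ∎

### 4.3 Menus of Bounded Size

Each instance in the proof above uses only finitely many alternatives. We now measure the cost of restricting forecasts when the menu size is bounded. Let
$$r_{d,n,m}(\mathcal F)=\sup\big\{R^0_{n,m}(\mathcal P,\mathcal F):\ \mathcal P\text{ has VC dimension at most }d\big\}.$$

**Proposition 4.2.** *For all $d\ge2$, $m\ge2$ and $n\ge1$,*
$$r_{d,n,m}(\mathcal F_\infty)\asymp\min\Big\{1,\frac dn\Big\},\qquad r_{d,n,m}(\mathcal F_{ru})\asymp\min\Big\{1,\frac{d\log m}{n}\Big\}.$$
*For $m\ge3$, we also have $r_{d,n,m}(\mathcal F_1)\ge c\min\{1,\ d\log\log m/n\}$.*

*Proof.* The upper bounds follow from Lemma 3.1 and (2.1). For the lower bounds we use $\mathcal P_*^q$ with $q=\lfloor d/2\rfloor$.

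Take one pair of alternatives from each copy. These $q$ comparisons are shattered, so we may draw their outcomes by independent fair coins. Give each pair probability $p/q$, where $p=\min\{1,q/(2n)\}$, and put the remaining probability on a singleton menu. Each pair is unseen with probability at least $1/2$. On an unseen pair, any forecast has expected squared error at least $1/2$. Thus every method has worst-case error at least $p/4$. This proves the first lower bound. It also proves the other two when $m$ is below any fixed constant.

Now let $m$ be large and take $t=K$. For $\mathcal F_{ru}$, set $K=\lfloor(m-1)/400\rfloor$. Lemma 6.1 in the appendix provides menus $x'(a)$ of size at most $m$ for which the hypothesis of Lemma 4.3 holds with $\beta=1/2$. For $\mathcal F_1$, let $K$ be the largest integer with $K^K\le m$ and take $x'(a)=x(a)$. Lemma 4.1 gives the same value of $\beta$.

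In both cases, put
$$N=\lfloor\log_4(K/16)\rfloor,\qquad p=\min\{1,qN/(2n)\}.$$
Then $\delta\le1/16$, and Lemma 4.3 gives error at least $p(1/8-1/16)=p/16$. Finally, $N\asymp\log m$ in the first case and $N\asymp\log\log m$ in the second. ∎

The upper bound for $\mathcal F_{ru}$ comes from the averaged forecast, which mixes only members of $\mathcal P$. So in the worst case, permitting mixtures of all other preferences does not improve the order of the error.

### 4.4 Dimension One

The example in Proposition 4.1 has the smallest possible VC dimension.

**Proposition 4.3.** *If $\mathcal P$ has VC dimension at most one, then $R_n(\mathcal P,\mathcal F_{ru})\le C\sqrt{\log n/n}$ for all $n\ge2$.*

*Proof.* We use one observation twice. Suppose two subsets of $\mathcal P$ are each defined by a comparison, and their union is not $\mathcal P$. Then they are nested or disjoint, since otherwise the two comparisons would be shattered.

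First, $\mathcal P$ is circular. On a finite set of alternatives, fix one of the induced rankings. For each pair of alternatives, consider the set of rankings that disagree with the fixed one on that pair. Any two of these sets are nested or disjoint. The rankings can therefore be listed so that each set is consecutive. Closing the list into a circle makes the complements consecutive as well.

Second, the relation $\rhd$ with $\eta=1/3$ is acyclic. Suppose it has a cycle. For each comparison in the cycle, consider the set of preferences in $\mathcal P$ that reverse it. These sets cover $\mathcal P$, and each has $\nu$-measure less than $1/3$. No two of them cover $\mathcal P$, so any two are nested or disjoint. The maximal ones thus partition $\mathcal P$ into at least four parts. Choose four preferences from different parts. At most one of them reverses any given comparison in the cycle.

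Write $a\to b$ if at least three of these four preferences rank $a$ above $b$. This relation has a cycle, and we take a shortest one. Each preference reverses some arc, and each arc is reversed by at most one preference, so the cycle has length at least four.

Consider consecutive arcs $a\to b\to b'$. By minimality, neither $a\to b'$ nor $b'\to a$ holds. So exactly two preferences rank $b'$ above $a$. By transitivity, one of them reverses $a\to b$ and the other reverses $b\to b'$. Hence the preferences that reverse two consecutive arcs form one side of a two-against-two split.

Two different such splits would shatter two comparisons. The split is therefore the same all the way round the cycle, and only two of the four preferences ever reverse an arc. This is a contradiction.

We can consequently extend $\rhd$ to a strict linear order on $A$ and use its choice function as the forecast. This forecast selects the winner whenever there is one. By Lemma 3.1, its expected error from $N$ observations of a homogeneous population is at most $C/N$. Proposition 3.1 now gives a method with the stated error and with values in $\mathcal F_{ru}$. ∎

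## 5 Conclusion

A property that the true choice probabilities are known to have cannot always be imposed on their forecast. For a preference class of VC dimension two, accuracy on menus of unrestricted size requires violating regularity by a factor equal to the reciprocal of the root mean squared error. The regular choice function that generated the data exists, but no sample size suffices to find a regular function that performs like it.

These are worst-case results, and the violations they force are multiplicative, so they may involve small probabilities. We have determined the dependence on menu size for random utility forecasts of a single preference. For general regular forecasts, our bounds leave a gap between $\log\log m$ and $\log m$.

## References

Ishaq Aden-Ali, Mikael Møller Høgsgaard, Kasper Green Larsen, and Nikita Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Conference on Learning Theory*, 2024.

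Julian Asilis, Mikael Møller Høgsgaard, and Grigoris Velegkas. Understanding aggregations of proper learners in multiclass classification. In *Algorithmic Learning Theory*, 2025.

Pathikrit Basu and Federico Echenique. On the falsifiability and learnability of decision theories. *Theoretical Economics*, 15(4):1279–1305, 2020.

H. D. Block and Jacob Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press, 1960.

Leo Breiman. Bagging predictors. *Machine Learning*, 24:123–140, 1996.

Amit Daniely and Shai Shalev-Shwartz. Optimal learners for multiclass problems. In *Conference on Learning Theory*, 2014.

Jing Dong, Yaoliang Yu, and Pascal Poupart. The representation-rationalizability tradeoff in reward learning. arXiv:2606.00291, 2026.

Drew Fudenberg, Ryota Iijima, and Tomasz Strzalecki. Stochastic choice and revealed perturbed utility. *Econometrica*, 83(6):2371–2409, 2015.

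Steve Hanneke and Amirreza Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

Max Hopkins, Daniel Kane, Shachar Lovett, and Gaurav Mahajan. Realizable learning is all you need. In *Conference on Learning Theory*, 2022.

Joel Huber, John Payne, and Christopher Puto. Adding asymmetrically dominated alternatives: Violations of regularity and the similarity hypothesis. *Journal of Consumer Research*, 9(1):90–98, 1982.

Nicole Immorlica, Mohammad Mahdian, and Vahab Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 4(2), 2008.

Gil Kalai. Learnability and rationality of choice. *Journal of Economic Theory*, 113(1):104–117, 2003.

H. G. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics*, 15:143–148, 1953.

Omar Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

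Omar Montasser, Steve Hanneke, and Nathan Srebro. VC classes are adversarially robustly learnable, but only improperly. In *Conference on Learning Theory*, 2019.

Prasanta Pattanaik and Bezalel Peleg. Distribution of power under stochastic social choice rules. *Econometrica*, 54(4):909–921, 1986.

*Prediction and Stochastic Choice*. Cited in the text as PSC.

Thomas Steinke and Lydia Zakynthinou. Reasoning about generalization via conditional mutual information. In *Conference on Learning Theory*, 2020.

## 6 Appendix

### 6.1 Proofs from Section 3

We prove Lemma 3.1.

*Proof.* Fix $n+1$ consistent observations. Let $\nu_i$ be the distribution constructed from all of them except the $i$-th. By exchangeability, it suffices to bound the average, over $i$, of the error made on observation $i$ when $\nu_i$ is used.

Let $S$ be a uniformly random subset of $\{1,\dots,n+1\}$. Conditional on $i\notin S$, the preference $\succ_{D(S)}$ has distribution $\nu_i$.

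Suppose $B$ is a fixed set of $r$ indices and $Z\subseteq B\setminus S$ is a function of $S$. Writing $\mathsf H$ for entropy in bits, we have
$$r=\mathsf H(S\cap B)\le\mathsf H(Z)+\mathsf H(S\cap B\mid Z)\le\mathsf H(Z)+r-E|Z|.$$
Hence
$$E|Z|\le\log_2(\text{number of possible values of }Z).\tag{6.1}$$

For the first claim, let $B$ be the set of indices $i$ such that $a_i$ is not the winner of $x_i$ under $\nu_i$. For each $i\in B$, fix $b_i\in x_i$ with $\nu_i(b_i\succ a_i)\ge\eta$. Put
$$Z=\{i\in B:\ b_i\succ_{D(S)}a_i\}.$$
This set is disjoint from $S$, and $E|Z|\ge\eta r/2$. It is determined by the truth values of $r$ fixed comparisons. By (6.1) and Sauer's lemma, either $r<d$ or
$$\eta r/2\le d\log_2(er/d).$$
In both cases $r\le C(d/\eta)\log(1/\eta)$. Dividing by $n+1$ gives the probability bound. The squared error is zero when the true choice is the winner, and at most $2$ otherwise.

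For the second claim, let $p_i=\nu_i(c_\succ(x_i)\ne a_i)$. The squared error of the averaged forecast on observation $i$ is at most $2p_i^2$. For $\gamma\in(0,1]$, let $B=\{i:p_i\ge\gamma\}$ and $r(\gamma)=|B|$. Let $Z$ be the set of $i\in B$ such that $\succ_{D(S)}$ does not choose $a_i$ from $x_i$.

Again $Z$ is disjoint from $S$, and $E|Z|\ge\gamma r(\gamma)/2$. This time it is determined by at most $m\,r(\gamma)$ fixed comparisons. So either $r(\gamma)<d$ or
$$\gamma r(\gamma)/2\le d\log_2(em\,r(\gamma)/d).$$
It follows that $r(\gamma)\le C(d/\gamma)\log(m/\gamma)$, and therefore
$$\sum_ip_i^2=\int_0^12\gamma\,r(\gamma)\,d\gamma\le Cd\int_0^1\log(m/\gamma)\,d\gamma\le Cd\log m.$$
Dividing by $n+1$ completes the proof. ∎

### 6.2 Proofs from Section 4

Against random utility forecasts, a bounded number of rivals at each level is enough.

**Lemma 6.1.** *Let $t=K\ge3$. There are menus $x'(a)$, for $a\in V$, with $a\in x'(a)\subseteq x(a)$ and $|x'(a)|\le1+400K$, such that every $\sigma\in\mathcal F_{ru}$ satisfies $E\,\sigma_a(x'(a))\le1/2$ for uniform $a\in V$.*

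*Proof.* Consider two sets of the same size $v$. Let each element of the first select $400$ independent uniform elements of the second. Fix one subset of each, both of density at least $1/16$. The probability that no element of the first subset selects an element of the second is at most $e^{-400v/256}$. There are at most $4^v$ pairs of subsets, and $400/256>\ln4$. So there is a selection in which every such pair of subsets is linked.

A *block* is the set of elements of $V$ with a given prefix. A block with a prefix $w$ of length less than $K$ has $K$ children $V_{wj}$, indexed by $j\in\mathbb Z/K\mathbb Z$. For each such $w$ and each $j$, fix a selection as above from $V_{wj}$ to $V_{w(j+1)}$. Let $x'(a)$ consist of $a$ and the elements that $a$ selects at the $K$ levels. These elements are rivals of $a$, and there are at most $400K$ of them.

By linearity, it suffices to consider a single preference $\succ$. Let
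$$T=\{a\in V:\ c_\succ(x'(a))=a\}.$$
We claim that every block with children has a child in which $T$ has density less than $1/8$.

Suppose this fails for the block with prefix $w$. For each $j$, let $z_j$ be a median of $T\cap V_{wj}$ under $\succ$. The elements of $T\cap V_{wj}$ weakly below $z_j$ have density at least $1/16$ in $V_{wj}$, and so do those weakly above $z_j$. Since $\succ$ has no cycles, $z_{j+1}\succ z_j$ for some $j$. By the linking property, some $a\in T\cap V_{wj}$ weakly below $z_j$ selects an element $b$ weakly above $z_{j+1}$. Then $b\in x'(a)$ and $b\succ a$, which contradicts $a\in T$. This proves the claim.

Let $\rho_s$ be the largest density of $T$ in a block with $s$ free coordinates. Then $\rho_0\le1$, and the claim gives
$$\rho_s\le\Big(1-\frac1K\Big)\rho_{s-1}+\frac1{8K}.$$
Consequently,
$$\frac{|T|}{|V|}=\rho_K\le\Big(1-\frac1K\Big)^K+\frac18\le\frac1e+\frac18<\frac12.\qquad∎$$
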